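# The Width Needed to Convert Mixture-of-Experts Layers into Dense Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mixture-of-Experts (MoE) model can be distilled into a dense model by replacing each routed layer with an ordinary feed-forward network (FFN). We ask how wide this FFN must be, for a top-$k$ layer with $E$ SwiGLU experts of width $m$ and Gaussian inputs. We prove that every such layer, whatever its linear router, is within squared error $\varepsilon$ of a dense layer of width $m\exp(\mathrm{poly}(k,\log(E/\varepsilon)))$. Quasi-polynomial overhead is necessary already for $k=1$. For incoherent routers, including random ones, we determine the limiting optimal error at width $mE^a$ for every non-integer $a>0$. A student of the teacher's active width recovers none of the signal created by routing. A student of the teacher's total width still misses at least a fraction $\binom{2k}{k}4^{-k}$ of it, which is 19.6% for top-8 routing. These lower bounds allow arbitrary activations and unbounded weights.

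## 1 Introduction

Kim et al. (2026) turn an MoE language model into a dense one, layer by layer. They concatenate a few experts, replace the router's token-dependent weights by constants, and rely on distillation to repair the damage. Their students remain well below the teacher, and they leave open how good a converted model can become.

Distillation may move the student's weights anywhere. For a single layer, the limit on its quality is therefore a question of approximation: how close can *any* dense FFN of width $W$ come to the MoE layer? One might expect the total expert width $mE$ to suffice. One might equally expect exponential width, since routing adds a level of nonlinearity. Neither is correct.

Our conversion has three steps: (1) cut the routing regions recursively into convex pieces that most inputs lie deep inside, (2) smooth each piece in all but a few directions, and (3) expand the smoothed pieces into neurons. Table 1 compares the outcome with earlier bounds.

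*Table 1: Approximation results for routing and related functions. Here $\varepsilon$ is squared $L^2$ error.*

| Work | Target | Student | Bound |
|---|---|---|---|
| Lasby et al. (2025) | Routed experts | Static merge | Irreducible error |
| Klivans et al. (2008) | One polytope, $E$ facets | Polynomial | Size $E^{O(\varepsilon^{-2}\log E)}$ |
| Safran et al. (2023) | Maximum of $E$ inputs | Dense, bounded weights | Width $E^j$ leaves error $E^{-O(j)}$ |
| **This work** | **Any linear top-$k$ router** | **Dense** | **Width $m\exp(\mathrm{poly}(k,\log(E/\varepsilon)))$** |
| **This work** | **Incoherent router** | **Dense, any weights** | **Exact limiting error** |

We find the following.

1. **Every router can be removed at quasi-polynomial cost.** No margin, load balance or bound on the router weights is needed, and polynomial cost is impossible (Section 3.2).
2. **Matching the total parameter count is not enough.** For randomly initialized teachers, the optimal error stays at $\binom{2k}{k}4^{-k}$ of the routing signal from width about $mE$ to width about $mE^2$ (Section 4.2).
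3. **At high accuracy, halving the error costs a factor $E$ in width** (Section 4.2).

We contribute two tools.

1. **A dimension-free margin lemma for polyhedral partitions** of Gaussian space, with a geometrically decreasing exceptional set (Lemma B.1).
2. **A Poisson description of dense approximation.** The top-$k$ gate splits into orthogonal interactions of $1,2,3,\dots$ experts. Order $i$ costs $mE^i$ neurons, up to logarithmic factors (Appendix C).

## 2 Related work

**MoE compression.** Kim et al. (2026) analyze their rule for selecting experts. Lasby et al. (2025) show that statically merging experts has an irreducible error. These results concern particular conversion rules, whereas we optimize over all dense layers.

**MoE expressivity.** Boix-Adserà and Rigollet (2025) separate MoE layers of different granularity at equal active size. Boix-Adserà (2025) studies the approximation of dense layers by MoE layers. Su et al. (2026) compare the architectures through tropical geometry. To our knowledge, no earlier work determines the dense width needed for a given error.

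**Gaussian polytopes.** Klivans et al. (2008) use Nazarov's surface area bound to approximate one polytope by a polynomial of degree $O(\varepsilon^{-2}\log E)$. This does not extend to routers. A top-1 router can cut a line into $E$ intervals, and alternating outputs then require degree $\Omega(E)$. We borrow the idea of reading the important directions of a convex set from its covariance (Vempala, 2010). The response of Gaussian measure to dilation is studied by De et al. (2022). Our recursion across variances appears to be new.

**Lower bounds for shallow networks.** Safran et al. (2023) treat the maximum function at polynomially small error. Bruna (2026) and Dogariu and Bruna (2026) obtain bounds without weight restrictions from ranks of Hermite tensors. The latter show that some three-layer networks need width $d^{\mathrm{poly}(1/\varepsilon)}$, which Theorem 3.2 rules out for MoE layers with fixed $k$ and polynomial size. Our lower bounds use the same rank principle, which goes back to the partial derivative method of Nisan and Wigderson (1997). We apply it at the scale of the extreme logits, where it gives exact constants. Staircase error curves are known for linearized networks (Ghorbani et al., 2021), while our students choose their features freely.

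## 3 Method

### 3.1 MoE-to-dense conversion

Let $x\sim\gamma=N(0,I_d)$. Other nondegenerate Gaussian inputs reduce to this case by an affine change of variables. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for the $L^p(\gamma)$ norm, and $\|\cdot\|=\|\cdot\|_2$.

The router has logits $g_e(x)=\langle r_e,x\rangle+b_e$. It selects the set $\mathcal S(x)$ of the $k$ largest, with ties broken by index. For an inverse temperature $\beta\ge0$, the teacher is

$$F(x)=\sum_{e\in\mathcal S(x)}\frac{\exp(\beta g_e)}{\sum_{e'\in\mathcal S(x)}\exp(\beta g_{e'})}\,f_e(x),\qquad f_e(x)=\mathbf W^{(e)}_{\rm down}\big(\sigma(y_e(x))\odot z_e(x)\big).$$

Here $\sigma$ is SiLU, and the gate and up projections $y_e,z_e:\mathbb R^d\to\mathbb R^m$ are affine.

**Assumption 3.1 (Expert scale).** Every coordinate of $y_e$ and $z_e$ has $L^2$ norm at most $B$, and $\|\mathbf W^{(e)}_{\rm down}\|_{\rm op}\le B/\sqrt m$.

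A *dense layer of width $W$* has the form of one expert with $m$ replaced by $W$, with no constraint on weights or biases. Let $\mathrm{Err}(W)$ be the infimum of $\|F-G\|^2$ over these layers.

For lower bounds we allow more. A *$q$-unit* is a square-integrable function $v\,\phi(Ax)$ with $v\in\mathbb R^d$, $A\in\mathbb R^{q\times d}$ and arbitrary scalar $\phi$. Let $\mathrm{Err}_q(W)$ be the infimum over sums of $W$ such units. A gated neuron is a 2-unit, so $\mathrm{Err}_2\le\mathrm{Err}$.

### 3.2 Removing an arbitrary router

**Cores.** Each routing region is convex. Its *core* is obtained by shrinking it slightly toward its Gaussian barycenter. We split the remainder into convex pieces and repeat. After $t$ rounds, the inputs outside all cores have probability $O(2^{-t})$.

**Thin directions.** A convex piece of probability $e^{-n}$ is thin in only $O(n)$ directions. In the other directions we smooth its indicator, changing it very little on the core and outside the piece.

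**Expansion.** Each smoothed piece is close to a low-degree polynomial whose coefficients depend on the thin directions. Its product with an expert is therefore close to a sum of functions of few linear forms, which we convert to neurons.

**Theoretical properties.** The proofs of the next two results are in Appendix B.

**Theorem 3.2 (Every MoE layer has a quasi-polynomial dense approximation).** *Under Assumption 3.1, let $E\ge2$ and $0<\varepsilon\le1/2$. For every router and every $\beta\ge 0$, we have $\mathrm{Err}(W)\le\varepsilon$ for some*

$$W\le m\exp\big(Ck^4\log^{11}(E/\varepsilon)\big),$$

*where $C$ depends only on $B$. The same holds if the softmax is normalized over all $E$ experts.*

The bound does not involve $d$. Constant experts give a consequence outside MoE: the indicator of any polytope with $E$ facets is approximated by $\exp(\mathrm{polylog}(E/\varepsilon))$ neurons. The bound of Klivans et al. is exponential in $1/\varepsilon^2$.

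**Proposition 3.3 (Quasi-polynomial overhead is necessary).** *There is a top-1 layer with $E+1$ experts, $m=1$ and $B=2$ for which $\mathrm{Err}_2(W)\le1/E$ forces*

$$W\ge\exp\big(\Omega(\log^2E/\log\log E)\big).$$

## 4 The optimal error at polynomial width

### 4.1 Setup

We now let $E\to\infty$ with $k,\beta,B$ fixed. The dimensions $m$ and $d$ may vary with $E$. Define

$$\bar f=\frac1E\sum_ef_e,\qquad \tilde f_e=f_e-\bar f,\qquad \nu=\frac1E\sum_e\|\tilde f_e\|^2,\qquad V=\|F-\bar f\|^2 .$$

The *routing signal* $V$ is the error of concatenating all experts with uniform static scaling. The *effective expert width* is

$$m_{\rm eff}=1\Big/\max_e\big\|\mathbb E[\tilde f_e\tilde f_e^{\top}]\big\|_{\rm op}.$$

It is always $\Omega(1)$. It is $\Omega(m)$ when each expert spreads its output evenly over its $m$ dimensions.

**Assumption 4.1 (Incoherent router).** We have $b_e=0$ and $\nu\ge1/B$. For a fixed $c\in(0,1]$ and $\mu=E^{-c}$,

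$$|\langle r_e,r_{e'}\rangle-\mathbf 1\{e=e'\}|\le\mu,\qquad|\langle r_e,w\rangle|\le\mu$$

for all $e,e'$ and all rows $w$ of all gate and up projections.

### 4.2 The error law

Put $c_i=\binom{2i}{i}4^{-i}$ and $\Delta_k(0)=1$. For $j\ge1$, put

$$\Delta_k(j)=2^{1-j}\sum_{i=0}^{k-1}\binom{j-1}{2i}\frac{k-i}{k}\,c_i\,c_{k-i}.\tag{1}$$

**Theorem 4.2 (Exact error of the best dense layer).** *Under Assumptions 3.1 and 4.1, $V=\nu/k+o(1)$. Fix integers $j\ge0$ and $q\ge1$.*

*(a) If $W=o(m_{\rm eff}E^{j+1})$, then $\liminf\mathrm{Err}_q(W)/V\ge\Delta_k(j)$.*

*(b) If $W/(mE^j\log^{j+2}E)\to\infty$, then $\limsup\mathrm{Err}(W)/V\le\Delta_k(j)$.*

*In particular, if $m_{\rm eff}=\Omega(m)$, then for every non-integer $a>0$,*

$$\mathrm{Err}(\lfloor mE^a\rfloor)/V\longrightarrow\Delta_k(\lfloor a\rfloor).$$

**Proposition 4.3 (Random teachers).** *Let $d\ge E^{\Omega(1)}$ and $m=O(d)$. Draw router, gate and up weights independently from $N(0,1/d)$, and down weights from $N(0,1/(md))$, with zero biases. With probability tending to one, both assumptions hold and $m_{\rm eff}=\Omega(m)$.*

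Both proofs are in Appendix C. Table 2 and the discussion below take $m_{\rm eff}=\Omega(m)$.

*Table 2: Limiting error of the best dense layer of width $mE^a$, as a percentage of $V$.*

| $k$ | $0<a<1$ | $1<a<2$ | $2<a<3$ | $3<a<4$ | $4<a<5$ |
|---|---|---|---|---|---|
| 1 | 100 | 50.0 | 25.0 | 12.5 | 6.3 |
| 2 | 100 | 37.5 | 18.8 | 12.5 | 9.4 |
| 4 | 100 | 27.3 | 13.7 | 9.8 | 7.8 |
| 8 | 100 | 19.6 | 9.8 | 7.2 | 5.9 |

**A compressed student recovers no routing signal.** At width $o(mE)$, no scoring rule, merging rule or training budget improves asymptotically on the static average $\bar f$. This includes the width $km$ used by Kim et al.

**Gating each expert by its own logit is optimal below width $mE^2$.** The proof of (b) for $j=1$ weights each centered expert by its probability of selection given its own logit. What remains is competition between experts, of relative size $c_k\sim1/\sqrt{\pi k}$.

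**Redundancy changes only the scale of the error.** The expert Gram matrix $(\mathbb E\langle f_e,f_{e'}\rangle)$ enters the limit only through $\nu$, its mean diagonal entry minus its mean entry.

**No polynomial width gives vanishing error.** By (1), $2^{1-j}c_k\le\Delta_k(j)\le kj^{2k}2^{1-j}$. The exponent $a$ needed for relative error $\varepsilon$ is therefore $\log_2(1/\varepsilon)+O_k(\log\log(1/\varepsilon))$.

## 5 Conclusion

For Gaussian inputs and fixed $k$, the worst-case cost of removing a linear router is quasi-polynomial in the number of experts and the inverse error. For randomly initialized teachers, each factor $E$ in width buys one more order of interaction between experts, and (1) gives the error that remains.

## 6 Limitations

We treat squared error for one layer. A deep student can spread routing over several layers, so our lower bounds do not bound downstream accuracy. The worst-case power of the logarithm lies between $2-o(1)$ and $11$, and we do not determine it. Theorem 4.2 gives no convergence rate and leaves open the narrow windows near $W=mE^j$. Trained routers need not satisfy Assumption 4.1. Our constructions use biases and may use very large weights.

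## A Gaussian preliminaries

Let $G_j$ be the degree-$j$ Hermite component of $G$, and let $\mathsf P_DG=\sum_{j\le D}G_j$. We use three standard facts (see O'Donnell, 2014, Chapter 11).

- **(H1)** $\|\nabla^lG\|^2=l!\sum_j\binom jl\|G_j\|^2$. Hence $\|G-\mathsf P_DG\|^2\le\|\nabla G\|^2/D$ and $\|\nabla^l\mathsf P_DG\|^2\le D^l\|G\|^2$.
- **(H2)** If $x,x'$ are $(1-1/D)$-correlated Gaussians, then $\|G-\mathsf P_DG\|^2\le\mathbb E|G(x)-G(x')|^2$. A hyperplane at distance $t$ from the origin separates them with probability at most $Ce^{-t^2/2}/\sqrt D$.
- **(H3)** For scalar $G$ and $p\ge2$, $\|G_j\|_p\le(p-1)^{j/2}\|G_j\|$.

**Lemma A.1.** *Let $G$ be a sum of $W$ $q$-units.*

*(i) All coordinates of all order-$l$ partial derivatives of $\mathsf P_DG$ lie in one space of scalar functions of dimension at most $q^lW$.*

*(ii) $\mathsf P_DG$ is an $L^2$ limit of dense layers of width $W(D+1)^q$.*

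*Proof.* The projection maps each unit to its output vector times a polynomial in the same linear forms. The chain rule gives (i).

For (ii) we follow Mhaskar (1996). Since $\sigma$ is analytic and not a polynomial, some $b$ has $\sigma^{(l)}(b)\ne0$ for all $l\ge0$. For $y\in\mathbb R^q$,

$$\sigma^{(|\alpha|)}(b)\,y^\alpha=\partial_w^\alpha\,\sigma(\langle w,y\rangle+b)\big|_{w=0}.$$

Replace the derivatives with $|\alpha|\le D$ by forward differences on the common grid $h\{0,\dots,D\}^q$. These converge in $L^2$ as $h\to0$, because each derivative of $\sigma$ of positive order is bounded. Each grid point is a neuron whose up projection is the constant 1. ∎

Auxiliary notation below is local to each appendix, and null sets are ignored.

## B Proofs for arbitrary routers

### B.1 The margin lemma

Fix at most $M$ linear forms, where $M\ge1$. A *box* is a set defined by restricting each form to an interval.

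**Lemma B.1.** *Let Gaussian space be partitioned into at most $N$ boxes. Let $t\ge2$ be an integer and $n=\log(N(2M+1)^t)$. There are a set $X$ with $\gamma(X)\le C2^{-t}$ and at most $e^n$ functions $H_Q$ with values in $[0,1]$, each assigned to a box $\mathrm{root}(Q)$ of the partition, such that:*

*(i) $\displaystyle\sum_P\Big|\mathbf 1_P-\sum_{\mathrm{root}(Q)=P}H_Q\Big|\le\mathbf 1_X+2e^{-3n}$, where $P$ ranges over the partition.*

*(ii) Each $Q$ has a subspace $\mathcal U$ of dimension at most $7nt$ with $|\nabla^l_{\mathcal U^\perp}H_Q|^2\le l!\,A^l$ everywhere, for all $l\ge0$, where $A=Ct^2n^3$.*

*The constant $C$ is absolute.*

*Proof.* Note that $n\ge t$. Call a box *heavy* if its measure is at least $e^{-2n}$, and *light* otherwise.

**Step 1: A heavy box has few thin directions.** Let $x_P$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on a heavy box $P$. Let $\lambda_i$ be the eigenvalues of $\Sigma$. Among laws with these moments, the Gaussian has the least relative entropy to $\gamma$. Thus

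$$\tfrac12|x_P|^2+\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le\log\frac1{\gamma(P)}\le2n.$$

So $|x_P|\le2\sqrt n$, and the span $\mathcal U_P$ of the eigenvectors with $\lambda_i<1/4$ has dimension at most $7n$.

Let $\langle w,x\rangle\le b$ be a defining inequality of $P$. Conditioned on $P$, its slack is nonnegative and has a log-concave density. Such a variable has standard deviation at most its mean (Barlow and Proschan, 1965). Writing $w_\perp$ for the projection onto $\mathcal U_P^\perp$, we get

$$|w_\perp|\le2\sqrt{w^\top\Sigma w}\le2\big(b-\langle w,x_P\rangle\big).\tag{2}$$

**Step 2: The recursion.** Put $P_y=x_P+e^{-y}(P-x_P)$, which is a box contained in $P$ for $y\ge0$. Set $C_0=e^{52}$ and $\eta=1/(54C_0^2n)$. The *core* of $P$ is $P_\eta$. Split $P\setminus P_\eta$ into at most $2M$ boxes, its *children*, according to the first violated inequality of $P_\eta$.

Let $\mathcal P_0$ consist of the heavy boxes of the partition. Let $\mathcal P_{i+1}$ consist of the heavy children of boxes in $\mathcal P_i$. Through level $t$, at most $e^n$ boxes arise, counting light ones. Let $X$ be the union of these light boxes and of $\mathcal P_t$. The light boxes have total measure at most $e^{-n}$.

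**Step 3: The remaining mass halves in each round.** Let $\gamma_a=N(0,e^{2a}I)$ and $\pi_i(a)=\gamma_a(\bigcup\mathcal P_i)$. For heavy $P$, $a\ge-1$ and $0\le y\le1$,

$$\gamma_a(P_y)=\gamma(e^{-a-y}P+v),\qquad v=e^{-a}(1-e^{-y})x_P,\qquad|v|\le2ey\sqrt n.$$

For any set $S$, we have $\gamma(S+v)=\int_Se^{-\langle v,z\rangle-|v|^2/2}\,d\gamma(z)$. Discard the region $\langle v,z\rangle>2\sqrt n|v|$, whose measure is at most $e^{-2n}$. Summing over boxes gives

$$\sum_{P\in\mathcal P_i}\gamma_a(P_y)\ge e^{-26yn}\pi_i(a+y)-e^{-n}.$$

Since $P_y\subseteq P$, and since children avoid the core, this implies

$$\pi_i(a+y)\le C_0\big(\pi_i(a)+e^{-n}\big)\qquad(0\le y\le2/n),\tag{3}$$

$$\pi_{i+1}(a)\le\pi_i(a)-\pi_i(a+\eta)+26\eta n\,\pi_i(a+\eta)+e^{-n}.\tag{4}$$

Average (4) over $a\in[a_0,a_0+1/n]$, where $a_0\ge-1$. The first two terms together contribute at most $n\int_{a_0}^{a_0+\eta}\pi_i$. By (3), the average of $\pi_{i+1}$ is therefore at most

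$$27\eta nC_0\big(\pi_i(a_0)+e^{-n}\big)+e^{-n}.$$

Now apply (3) at level $i+1$, from each point of the interval to its right endpoint. This yields

$$\pi_{i+1}(a_0+1/n)\le\tfrac12\pi_i(a_0)+3C_0e^{-n}.$$

Starting from $\pi_0(-t/n)\le1$, we obtain $\pi_t(0)\le2^{-t}+6C_0e^{-n}$. Hence $\gamma(X)\le C2^{-t}$.

**Step 4: Smoothing.** Let $s=\eta/(32\sqrt n)$, and let $z$ be standard Gaussian on $\mathcal U_P^\perp$. Define

$$h_P(x)=\Pr[x+sz\in P_{\eta/2}].$$

The box $P_y$ is defined by the inequalities $\langle w,x-x_P\rangle/(b-\langle w,x_P\rangle)\le e^{-y}$. By (2), adding $sz$ changes each left side by a centered Gaussian of variance at most $4s^2$. The levels $1,e^{-\eta/2},e^{-\eta}$ are at least $\eta/4$ apart, and $4Me^{-8n}\le e^{-4n}$. A union bound gives

$$h_P\ge1-e^{-4n}\ \text{ on }P_\eta,\qquad h_P\le e^{-4n}\ \text{ outside }P.\tag{5}$$

Also, $s^{2l}|\nabla^l_{\mathcal U_P^\perp}h_P(x)|^2$ equals $l!$ times the squared norm of the degree-$l$ Hermite component of $z\mapsto\mathbf 1_{P_{\eta/2}}(x+sz)$. It is therefore at most $l!$.

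For $Q\in\mathcal P_i$ with $i<t$ and ancestors $Q_0\supset\dots\supset Q_{i-1}$, put

$$H_Q=h_Q\prod_{l<i}(1-h_{Q_l}).$$

Its root is the box of $\mathcal P_0$ that contains it. Let $\mathcal U$ be the sum of $\mathcal U_Q$ and the subspaces $\mathcal U_{Q_l}$. Leibniz's rule gives $|\nabla^l_{\mathcal U^\perp}H_Q|\le(t/s)^l\sqrt{l!}$, which is (ii).

For (i), fix $x$. By (5), boxes not containing $x$ contribute at most $e^{-3n}$ in total. The boxes of level below $t$ that contain $x$ form a chain. Their contributions telescope to $1-\prod(1-h_Q(x))\in[0,1]$, with the product taken over the chain. If $x\notin X$, the chain is nonempty and $x$ lies in the core of its last box. The sum is then at least $1-e^{-4n}$. ∎

### B.2 Universal conversion (Proof of Theorem 3.2)

Assumption 3.1 and Minkowski's inequality give $\|f_e\|_p\le Cp$ for $p\ge2$, and $\|\nabla f_e\|\le C$. Thus $f^*=\max_e|f_e|$ satisfies $\|f^*\|_4\le CE^{1/4}$. It suffices to reach squared error $O(\varepsilon)$.

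**Step 1: Reduction to hard routing.** Let $\xi_1,\dots,\xi_E$ be independent standard Gumbel variables. Define $F_\xi(x)=f_e(x)$, where $e$ maximizes $\beta g_e+\xi_e$ over $\mathcal S(x)$. The Gumbel-max identity gives $F=\mathbb E_\xi F_\xi$. For a softmax over all experts, maximize over all $e$ and output zero when the maximizer is outside $\mathcal S(x)$.

An average of $K$ independent copies of $F_\xi$ has expected squared error at most $C\sqrt E/K$. At the cost of a factor $K=\lceil\sqrt E/\varepsilon\rceil$ in width, we may therefore fix $\xi$.

The pair $(\mathcal S(x),e)$ partitions space into at most $N=E^{k+1}$ boxes in the at most $M=E^2$ forms $\langle r_a-r_b,x\rangle$. Apply Lemma B.1 in the span of the router rows, which has dimension at most $E$. Take $t=\lceil C\log(E/\varepsilon)\rceil$. Let $f_Q$ be the expert, or zero, used on $\mathrm{root}(Q)$. By (i) and Hölder's inequality,

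$$\Big\|F_\xi-\sum_Qf_QH_Q\Big\|^2\le C\sqrt E\,2^{-t/2}\le\varepsilon.$$

**Step 2: Reduction to few linear forms.** Fix $Q$ and the $\mathcal U$-component of $x$. Expand $H_Q=\sum_jH_{Q,j}$ by Hermite degree in the remaining router coordinates. With $u=1/(2A)$, (H1) and (ii) give

$$\sum_j(1+u)^j\|H_{Q,j}\|^2=\sum_l\frac{u^l}{l!}\|\nabla^l_{\mathcal U^\perp}H_Q\|^2\le2.$$

For $p=1+\sqrt{1+u}$, (H3) then gives $\|H_{Q,j}\|_p\le\sqrt2(1+u)^{-j/4}$. These bounds are uniform in the fixed component. So the truncation $H_Q'$ at degree $J$ satisfies $\|H_Q-H'_Q\|_p\le Cu^{-1}e^{-uJ/8}$.

The exponent $p'$ with $1/p+1/p'=1/2$ is $O(1/u)$. Hence

$$\|f_Q(H_Q-H'_Q)\|\le Cu^{-2}e^{-uJ/8}\le e^{-3n}$$

for $J=\lceil Cn/u\rceil=O(t^2n^4)$. Thus $G_0=\sum_Qf_QH'_Q$ has squared error $O(\varepsilon)$. Expanding into expert neurons and Hermite monomials writes $G_0$ as a sum of at most $me^n(E+1)^J$ $q$-units, with $q\le7nt+J+2$.

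**Step 3: Reduction to neurons.** Take $x,x'$ as in (H2). They lie in the same box unless one of at most $E^2$ hyperplanes separates them. Therefore

$$\|F_\xi-\mathsf P_DF_\xi\|^2\le\sum_e\mathbb E|f_e(x)-f_e(x')|^2+C\|f^*\|_4^2\big(E^2/\sqrt D\big)^{1/2}\le\frac{CE}D+\frac{CE^{3/2}}{D^{1/4}}.$$

This is $O(\varepsilon)$ for $D=\lceil(E/\varepsilon)^6\rceil$. Since $\mathsf P_D$ is a contraction, $\|F_\xi-\mathsf P_DG_0\|^2=O(\varepsilon)$.

Lemma A.1(ii) now gives total width $mKe^n(E+1)^J(D+1)^q=m\exp(O(t^3n^4))$. Finally, $n=O((k+t)\log E)=O(kt^2)$. ∎

### B.3 A hard router (Proof of Proposition 3.3)

Let $\zeta\sim N(0,1)$, and choose $t$ with $\Pr[\zeta>t]=1/E$. Use the logits $x_1,\dots,x_E,t$. The last expert outputs the constant 1 in one coordinate, and the others output zero. In that coordinate, $F=\prod_e\mathbf 1\{x_e\le t\}$.

Let $\theta_r$ be the coefficients of $\mathbf 1\{\zeta>t\}$ in the orthonormal Hermite basis $(h_r)$. Their squares sum to $1/E$. Degrees $0,1,2$ contribute $o(1/E)$. By (H2), degrees above $C\log E$ contribute at most $1/(4E)$. So some $r\ge3$ has $\theta_r^2\ge1/(CE\log E)$. Set

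$$j=\Big\lfloor\frac{\log E}{5\log\log E}\Big\rfloor,\qquad\Psi=\binom Ej^{-1/2}\sum_{|S|=j}\prod_{e\in S}h_r(x_e).$$

Then $\|\Psi\|=1$, and for large $E$,

$$\langle\Psi,F\rangle^2=\binom Ej\theta_r^{2j}(1-1/E)^{2(E-j)}\ge\tfrac1{16}(Cj\log E)^{-j}\ge\tfrac1{16}E^{-2/5}.$$

Let $G$ be a scalar sum of $W$ 2-units, with Hermite coefficients $\widehat G(\alpha)$. For $j$-sets $S,S'$, put $\alpha=\mathbf 1_S+(r-1)\mathbf 1_{S'}$ and

$$T_{S,S'}=\mathbb E[\partial^\alpha\mathsf P_{rj}G]=\sqrt{\alpha!}\,\widehat G(\alpha).$$

By Lemma A.1(i), $T$ has rank at most $2^jW$. Since $\alpha$ determines $(S,S')$ and $\alpha!\le(r!)^j$, we have $|T|^2\le(r!)^j\|G\|^2$. The inequality $(\operatorname{tr}T)^2\le\operatorname{rank}(T)\,|T|^2$ becomes

$$\binom Ej\langle\Psi,G\rangle^2\le2^jW\|G\|^2.$$

If $\|F-G\|^2\le2/E$, then $\|G\|\le2$ and $\langle\Psi,G\rangle^2\ge E^{-1/2}$ for large $E$. Hence $W\ge(E/2j)^j/(4\sqrt E)$. ∎

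## C Proofs for the error law

Constants here may depend on all fixed quantities, but not on $E,m,d$ or the choice of expert indices.

Define $\tau\sim\sqrt{2\log E}$ by $Ee^{-\tau^2/2}=\sqrt{2\pi}\,\tau$, and put $s_e=\tau(g_e-\tau)$. For a standard normal logit, $s_e$ has density

$$E^{-1}e^{-s}e^{-s^2/(2\tau^2)}.\tag{6}$$

Let $\Pi$ be a Poisson process with intensity $\lambda(ds)=e^{-s}ds$. For fixed $T$, let $\mathcal W=\{e:s_e\ge-T\}$ and $N=|\mathcal W|$.

### C.1 Decoupling experts from extreme logits

Call a function $Y$ *slow* if some $Z$, with every moment bounded uniformly in $E$, satisfies

$$|Y(x)|\le Z(x),\qquad\Big|Y\Big(x+\sum_et_er_e\Big)-Y(x)\Big|\le\delta(1+\delta)^CZ(x),\qquad\delta=\mu\sum_e|t_e|,$$

for all $x$ and $t$. Products, inner products, norms and averages of slow functions are slow. Define

$$Z_e=1+\Big(\frac1m\sum_i(y_{e,i}^2+z_{e,i}^2)^2\Big)^{1/2},\qquad U_e=Z_e+\frac1E\sum_{e'}Z_{e'}.$$

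The shift above changes each expert preactivation by at most $\delta$. By Assumption 3.1, $f_e,\bar f,\tilde f_e$ and $U_e$ are therefore slow. Moreover, $f_e$ and $\tilde f_e$, their gradients, and their fixed-order derivatives along router rows are bounded by $CU_e$.

**Lemma C.1.** *Let $Y$ be slow, let $S$ be a set of experts of fixed size, and let $|h|\le1$. Put $\kappa=\mu\log^2E$ and $\zeta\sim N(0,I_S)$. Let $Y^S$ be the conditional expectation of $Y$ given the component of $x$ orthogonal to $\{r_e:e\in S\}$. Then*

$$\big|\mathbb E[Yh(g_S)]-\mathbb EY\,\mathbb Eh(\zeta)\big|+\mathbb E\big[|Y-Y^S|^2|h(g_S)|\big]\le C\kappa\,\mathbb E|h(\zeta)|+E^{-\omega(1)}.$$

*Proof.* Let $R$ have rows $r_e$, $e\in S$, so that $\Gamma=RR^\top=I+O(\mu)$. Logit vectors outside $[-\log E,\log E]^S$ contribute $E^{-\omega(1)}$. Inside this cube, the densities of $g_S$ and $\zeta$ have ratio $1+O(\kappa)$.

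Given $g_S=u$, represent $x$ as $x'+R^\top\Gamma^{-1}(u-Rx')$ with $x'\sim\gamma$. For $u$ in the cube, slowness gives $\mathbb E|Y(x)-Y(x')|^2\le C\kappa^2$. This bounds the first term. The vectors $x$ and $x'$ share their orthogonal component, so Jensen's inequality bounds the second. ∎

Expanding powers of $N$ over tuples of experts and using (6), we obtain, for nonnegative slow $Y,Y_e$ and fixed $p$,

$$\mathbb E[Y(1+N)^p]\le C\,\mathbb EY+o(1),\qquad\mathbb E\Big[(1+N)^p\sum_{e\in\mathcal W}Y_e\Big]\le C.\tag{7}$$

### C.2 The Poisson limit

A *gate* is a function $b(s,\Pi)$ with finite norm

$$\|b\|_*^2=\int\mathbb E\,b(s,\Pi)^2\,\lambda(ds).$$

It is *local* if, for some $T$, it vanishes for $s<-T$, depends only on the points of $\Pi$ in $[-T,\infty)$, and is bounded by a polynomial in their number. For local $b$, put

$$b_{[e]}=b\big(s_e,\{s_{e'}\}_{e'\ne e}\big),\qquad F_b=\sum_e\tilde f_e\,b_{[e]}.$$

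The teacher corresponds to the gate $a(s,\Pi)=k^{-1}\mathbf 1\{\Pi(s,\infty)<k\}$, for which $\|a\|_*^2=1/k$.

**Lemma C.2.** *For every fixed local $b$,*

$$\|F_b\|^2=\nu\|b\|_*^2+o(1),\qquad\langle F,F_b\rangle=\nu\langle a,b\rangle_*+o(1),$$

$$\|F-\bar f-F_b\|^2=\nu\|a-b\|_*^2+o(1).$$

*Proof.* **Step 1: Local gates.** For slow scalar $Y$, $|S|=l$ and fixed bounded $h$, we claim that

$$E^l\,\mathbb E\big[Yh(s_S)\mathbf 1\{\mathcal W=S\}\big]=\mathbb EY\cdot\exp(-e^T)\int_{[-T,\infty)^l}h\,d\lambda^l+o(1).\tag{8}$$

Indeed, with $N'=|\mathcal W\setminus S|$, the Bonferroni inequalities give

$$\Big|\mathbf 1\{N'=0\}-\sum_{i<L}(-1)^i\binom{N'}i\Big|\le\binom{N'}L.$$

Multiply by $Yh(s_S)\mathbf 1\{S\subseteq\mathcal W\}$, and apply Lemma C.1 and (6) to each tuple. After scaling by $E^l$, the remainder is at most $Ce^{TL}/L!+o(1)$. Letting $L\to\infty$ proves (8).

By (7), the event $N>K$ contributes $O(1/K)$ to $\|F_b\|^2$. On $N\le K$, sum (8) over $S$ and $e,e'\in S$, with $Y=\tilde f_e^\top\tilde f_{e'}$. The diagonal terms give $\nu\|b\|_*^2$ as $E\to\infty$ and then $K\to\infty$.

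The off-diagonal main terms are a common factor $O(E^{-2})$ times $\sum_{e\ne e'}\langle\tilde f_e,\tilde f_{e'}\rangle=-E\nu$, so they vanish. This proves the first identity. The same argument gives $\langle\bar f,F_b\rangle=o(1)$, since $\sum_e\tilde f_e=0$.

**Step 2: A moment bound.** We show that $\mathcal M=\sum_{e\in\mathcal S(x)}|\tilde f_e|$ is bounded in $L^4$. With $Y_e=|\tilde f_e|^4$, it suffices to bound $\sum_e\mathbb E[Y_e\mathbf 1\{e\in\mathcal S\}]$.

Let $t_l$ have standard normal upper tail $2^l/E$, for $l$ between $l_0=\lceil\log_22k\rceil$ and $l_1=\lfloor(c/3)\log_2E\rfloor$. By Lemma C.1, experts with $g_e>t_{l_0}$ contribute $O(1)$.

Suppose $e$ is selected and $t_{l+1}<g_e\le t_l$. The number $M_l$ of other logits above $t_l$ is then less than $k\le2^{l-1}$. Expanding over tuples and comparing with a binomial variable by Lemma C.1,

$$\mathbb E\big[Y_e\mathbf 1\{t_{l+1}<g_e\le t_l\}(M_l-2^l)^4\big]\le\frac{C2^l}E\big(2^{2l}+\kappa2^{4l}\big)\le\frac{C2^{3l}}E.$$

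So level $l$ contributes $O(2^{-l})$, which is summable.

Finally, a selected expert has $g_e\le t_{l_1}$ only if fewer than $k$ logits exceed $t_{l_1}$. The same fourth-moment estimate bounds the probability of this by $CE^{-2c/3}$. Since $\|\max_eY_e\|\le C_pE^{1/p}$ for every $p\ge2$, this event contributes $o(1)$.

**Step 3: The teacher.** The gate $a^T=a\,\mathbf 1\{s\ge-T\}$ is local, and $\|a-a^T\|_*\to0$ as $T\to\infty$.

If $N\ge k$ and all $s_e\le T$, the selected softmax weights are $1/k+O(T/\tau)$. In that case $|F-\bar f-F_{a^T}|\le C\mathcal MT/\tau$. Otherwise this difference is at most $2\mathcal M$. By (8) and Lemma C.1, the latter case has probability at most $\Pr[\mathrm{Poi}(e^T)<k]+e^{-T}+o(1)$. Step 2 now yields

$$\lim_{T\to\infty}\limsup_{E\to\infty}\|F-\bar f-F_{a^T}\|=0.$$

The remaining identities follow from Step 1 by polarization. ∎

Taking $b=0$ gives $V=\nu/k+o(1)$.

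### C.3 Interaction orders and the closed form

We use three facts about the Poisson chaos expansion (Last and Penrose, 2017, Chapters 12, 18 and 20).

- The space $L^2(\Pi)$ is the orthogonal sum of the ranges of the multiple Wiener–Itô integrals $I_l$, $l\ge0$. Each $I_l$ is bounded on $L^2(\lambda^l)$.
- If $\psi_1,\dots,\psi_l$ are bounded, compactly supported and have $\lambda$-integral zero, then $I_l(\psi_1\otimes\dots\otimes\psi_l)$ is the sum of $\prod_i\psi_i(u_i)$ over ordered tuples of distinct points of $\Pi$.
- (Mehler's formula.) Keep each point with probability $\rho$, and add an independent process of intensity $(1-\rho)\lambda$. Averaging over this operation multiplies $I_l$ by $\rho^l$.

Gates thus decompose as $\bigoplus_{i\ge1}\mathcal H_i$, where $\mathcal H_i=L^2(\lambda)\otimes\operatorname{range}(I_{i-1})$. Write $a=\sum_ia_i$ accordingly.

Fix $\ell=\lceil1/c\rceil$. An *elementary gate of order $i$* is the local gate

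$$b(s,\Pi)=\psi_1(s)\sum_{\substack{u_2,\dots,u_i\in\Pi\\ \text{distinct}}}\ \prod_{l=2}^i\psi_l(u_l),\qquad\psi_l=(1-\partial)^\ell\phi_l,\quad\phi_l\in C_c^\infty(\mathbb R).$$

**Lemma C.3.** *Elementary gates of order $i$ span a dense subspace of $\mathcal H_i$. Moreover, $\sum_{i>j}\|a_i\|_*^2=\Delta_k(j)/k$.*

*Proof.* Since $(\phi-\phi')e^{-s}=-(\phi e^{-s})'$, each $\psi_l$ has integral zero. Under the isometry $\psi\mapsto e^{-s/2}\psi$ onto $L^2(ds)$, the operator $(1-\partial)^\ell$ becomes $(\frac12-\partial)^\ell$. A function orthogonal to its range solves $(\frac12+\partial)^\ell h=0$. It is therefore $e^{-s/2}$ times a polynomial, and lies in $L^2(ds)$ only if it is zero. This proves density.

The case $j=0$ of the formula is $\|a\|_*^2=1/k$. For $j\ge1$, substitute $t=e^{-s}$. Mehler's formula gives

$$k^2\sum_i\rho^{i-1}\|a_i\|_*^2=\int_0^\infty\Pr[N_t<k,\ N_t'<k]\,dt,$$

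where $\mathbb E[x^{N_t}y^{N'_t}]=\exp(-t(u+v-\rho uv))$ with $u=1-x$ and $v=1-y$. The integral is the coefficient of $(xy)^{k-1}$ in $1/(uv(u+v-\rho uv))$.

Put $D_{k,j}=k^2\sum_{i>j}\|a_i\|_*^2$. Subtracting from the value at $\rho=1$ and dividing by $1-\rho$ gives

$$\sum_{j\ge1}D_{k,j}\rho^{j-1}=[(xy)^{k-1}]\ \frac1{(1-xy)\big(2-\rho-\rho xy-(1-\rho)(x+y)\big)}.$$

With $z=xy$, the terms of $1/(A-A'(x+y))$ having equal powers of $x$ and $y$ sum to $(A^2-4A'^2z)^{-1/2}$. Hence

$$\sum_{k,j\ge1}D_{k,j}z^{k-1}\rho^{j-1}=(1-z)^{-3/2}\big((2-\rho)^2-\rho^2z\big)^{-1/2}.$$

The coefficient of $z^{k-1-i}$ in the first factor is $2(k-i)c_{k-i}$. The coefficient of $z^i\rho^{j-1}$ in the second is $2^{-j}\binom{j-1}{2i}c_i$. Thus $D_{k,j}=k\Delta_k(j)$. ∎

### C.4 Lower bound (Proof of Theorem 4.2(a))

**Lemma C.4.** *Let $b$ be elementary of order $i$, and let $W=o(m_{\rm eff}E^i)$. Then $\langle F_b,G\rangle\to0$ uniformly over sums $G$ of $W$ $q$-units with $\|G\|\le1$.*

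*Proof.* Choose $T$ so that all $\phi_l$ are supported in $[-T,T]$.

**Step 1: Truncate the degree.** By (7), $\|\nabla F_b\|\le C\tau$. Put $G'=\mathsf P_{\lfloor K\tau^2\rfloor}G$. By (H1), $|\langle F_b,G-G'\rangle|\le C/\sqrt K$.

**Step 2: Integrate by parts.** Let $\partial_e$ be the derivative along $r_e$. For an ordered tuple $S=(e_1,\dots,e_i)$ of distinct experts, put

$$\mathsf D_S=\prod_l(\tau^{-1}\partial_{e_l})^\ell,\qquad\chi_S=\prod_l\phi_l(s_{e_l}),\qquad\Phi_S=\tilde f_{e_1}\chi_S.$$

The Gaussian adjoint of $\tau^{-1}\partial_e$ is $1+s_e/\tau^2-\tau^{-1}\partial_e$. Also, $\tau^{-1}\partial_es_{e'}=\mathbf 1\{e=e'\}+O(\mu)$. The product rule gives

$$\Big|\mathsf D_S^*\Phi_S-\tilde f_{e_1}\prod_l\psi_l(s_{e_l})\Big|\le C(\mu+\tau^{-1})\,U_{e_1}\mathbf 1\{S\subseteq\mathcal W\}.$$

Summing over $S$ and using (7), we get $\langle F_b,G'\rangle=\sum_S\langle\Phi_S,\mathsf D_SG'\rangle+o(1)$.

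The Gram matrix of the tensors $r_e^{\otimes\ell}$ has operator norm at most $(1+\mu)^\ell+E\mu^\ell\le3$ for large $E$. Its $i$-fold tensor power and (H1) give

$$\sum_S\|\mathsf D_SG'\|^2\le3^i\tau^{-2i\ell}\|\nabla^{i\ell}G'\|^2\le3^iK^{i\ell}.$$

By Lemma A.1(i), all coordinates of all $\mathsf D_SG'$ lie in a space $\mathcal V$ of dimension at most $q^{i\ell}W$. Let $\mathsf Q$ be the coordinatewise orthogonal projection onto $\mathcal V$. By Cauchy–Schwarz,

$$|\langle F_b,G'\rangle|\le C_K\Big(\sum_S\|\mathsf Q\Phi_S\|^2\Big)^{1/2}+o(1).\tag{9}$$

**Step 3: A small space captures little.** Put $\Phi'_S=\tilde f^S_{e_1}\chi_S\mathbf 1\{N\le L\}$. Lemma C.1 and (7) give

$$\sum_S\|\Phi_S-\Phi'_S\|^2\le C/L+o(1).$$

The vector $\tilde f^S_{e_1}$ is independent of $\chi_S$. By Jensen's inequality, its second-moment matrix has operator norm at most $1/m_{\rm eff}$. Also, $\mathbb E\chi_S^2\le CE^{-i}$. For a scalar function $v$ with $\|v\|=1$, Cauchy–Schwarz in each output direction therefore gives

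$$\big|\mathbb E[v\Phi'_S]\big|^2\le\frac C{m_{\rm eff}E^i}\,\mathbb E\big[v^2\mathbf 1\{S\subseteq\mathcal W,\ N\le L\}\big].$$

At most $L^i$ of these indicators are nonzero at any point. Summing over $S$ and over an orthonormal basis of $\mathcal V$,

$$\sum_S\|\mathsf Q\Phi'_S\|^2\le\frac{CL^iW}{m_{\rm eff}E^i}=o(1).$$

Insert these bounds in (9). Let $E\to\infty$, then $L\to\infty$, then $K\to\infty$. ∎

To prove (a), note that $\|F\|$ is bounded and that only students with $\|G\|\le2\|F\|$ matter. Let $b\neq0$ be a finite combination of elementary gates of orders above $j$. Lemmas C.2 and C.4 give

$$\|F-G\|^2\ge\frac{\langle F-G,F_b\rangle^2}{\|F_b\|^2}=\nu\,\frac{\langle a,b\rangle_*^2}{\|b\|_*^2}+o(1).$$

By Lemma C.3, we may let $b$ approach $\sum_{i>j}a_i$. The ratio on the right then tends to $\Delta_k(j)/k$. Divide by $V=\nu/k+o(1)$. ∎

### C.5 Upper bound (Proof of Theorem 4.2(b))

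Fix $\delta>0$. Choose a finite combination $b$ of elementary gates of orders at most $j$, within $\delta$ of $\sum_{i\le j}a_i$. For $j=0$, take $b=0$. By Lemmas C.2 and C.3,

$$\|F-\bar f-F_b\|^2\le\nu\big(\Delta_k(j)/k+\delta^2\big)+o(1).$$

Sampling experts uniformly shows that some average $\bar f_K$ of $K$ experts has $\|\bar f-\bar f_K\|^2\le\nu/K$. Define

$$G_0=\bar f_K+\sum_e(f_e-\bar f_K)\,b_{[e]}.$$

Then $\bar f+F_b-G_0=(\bar f-\bar f_K)(1-\sum_eb_{[e]})$. By (7), its squared norm is at most $C/K+o(1)$. Fix $K$ so that this is eventually below $\delta^2$.

The function $G_0$ is a sum of $O(mE^j)$ $(j+2)$-units, and (7) gives $\|\nabla G_0\|\le C\tau$. By (H1), $\|G_0-\mathsf P_DG_0\|\le\delta$ for some $D=O(\log E)$. Lemma A.1(ii) approximates $\mathsf P_DG_0$ arbitrarily well at width $O(mE^j\log^{j+2}E)$, which is eventually below $W$. Let $E\to\infty$ and then $\delta\to0$. ∎

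### C.6 Random teachers (Proof of Proposition 4.3)

There are $\mathrm{poly}(d)$ weight vectors. Gaussian concentration and a union bound give the inner product conditions of Assumption 4.1 with error $d^{-1/3}\le E^{-\Omega(1)}$. They also give the following for all experts simultaneously:

- The gate and up matrices have operator norm $O(1)$.
- The down matrices have operator norm $O(m^{-1/2})$.
- The gate rows $w_i$ and up rows $u_i$ satisfy $\sum_{i\le m}\langle w_i,u_i\rangle^2=O(1)$.

In particular, Assumption 3.1 holds.

The variables $\|f_e\|^2$ are independent, with bounded second moments. Their mean tends to $\mathbb E\sigma(\zeta)^2>0$, where $\zeta\sim N(0,1)$. The mean of $\|\bar f\|^2$ is $O(1/E)$. Hence $\nu=\Omega(1)$ with probability tending to one.

Finally, for a unit vector $v$,

$$v^\top f_e=\sum_i\alpha_i\,\sigma(\langle w_i,x\rangle)\langle u_i,x\rangle,\qquad|\alpha|=O(m^{-1/2}).$$

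The operator norm bounds give $\|\nabla(v^\top f_e)\|=O(|\alpha|)$. By (H1), the variance of $v^\top f_e$ is $O(1/m)$. Gaussian integration by parts shows that its mean is $\frac12\sum_i\alpha_i\langle w_i,u_i\rangle=O(m^{-1/2})$. Thus $\|v^\top\tilde f_e\|^2=O(1/m)$ uniformly in $v$ and $e$, and $m_{\rm eff}=\Omega(m)$. ∎
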